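# Exact Communication Limits for Learning Gaussian Processes with Nonlinear Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much accuracy does a Gaussian process (GP) lose when its training data are spread over machines that exchange only a few bits per input coordinate? We answer this question for nonlinear dot-product kernels, including polynomial and squared exponential kernels, on a sphere of high dimension $d$. We first find the rate-distortion function of a random kernel expansion with $n$ terms. If $n=o(d^{k-1})$, the best way to compress its part of degree at least $k\ge2$ is to discard the small terms and quantize the remaining inputs one by one. We then find the asymptotically exact risk of learning a GP up to degree $k$ from $N\gg d^k$ samples, over all interactive protocols. With $o(d^{k-1})$ samples per machine, a rate $R$ per coordinate is worth an explicit fraction $\Gamma_k(R)$ of the data. When the local sample size grows faster than $d^{k-1}$, every positive rate attains the risk of the full GP. Two rounds suffice in both cases.

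## 1 Introduction

Training data are often collected by many devices, and moving the data can cost more than processing them. The designer of such a system needs to know what the devices should send and what accuracy a given budget permits.

Tavassolipour, Motahari and Manzuri Shalmani [1] posed this question for GPs. They found the best quantizer for inner products of Gaussian vectors and trained GPs on quantized inputs. In their experiments, a few bits per coordinate brought the error close to that of the full GP, also for a nonlinear kernel. At low rates it paid to send fewer points more accurately, and they proposed optimizing inducing points together with their quantization. Their theorems, however, concern the distortion of inner products. They leave open the optimal learning error, and whether sending quantized inputs is the right strategy at all. A machine could instead send gradients, synthetic points or any other function of its data, over many rounds.

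We settle these questions for nonlinear kernels and isotropic inputs in high dimension. For $k\ge2$ and $z\sim\mathcal N(0,1)$, define

$$
\Gamma_k(R)=\max_{\rho(\cdot)}\Big\{\mathbb E\big[z^2\rho(z)^k\big]:\ 0\le\rho<1,\ \ \mathbb E\big[-\tfrac12\log(1-\rho(z))\big]\le R\Big\}. \tag{1}
$$

Suppose there are $N$ samples with $d^k\ll N\ll d^{k+1}$, so that the learnable part of the GP is its part of degree at most $k$. Each machine holds $n$ samples, and the budget is $R$ nats per input coordinate. We prove the following.

- If $n\ll d^{k-1}$, the best interactive protocol has asymptotically the risk of a full GP trained on $\Gamma_k(R)N$ samples. An optimal protocol sends quantized versions of the inputs with large residuals.
- If $n\gg d^{k-1}$, every positive rate is asymptotically lossless.
- Selecting and quantizing training inputs is also the optimal way to compress the high-degree part of a local posterior mean. Optimized inducing points cannot improve on it.

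For $N$ proportional to $d^k$, we obtain upper and lower bounds that do not coincide.

On the information-theoretic side, Ordentlich and Polyanskiy [2] found the rate-distortion function for the product of two separately quantized Gaussian matrices. Their solution also has a critical rate below which data should be dropped. Rate-distortion bounds for trained models are known for linear models [3], [4] and for distortions measured on network weights [5]. Our distortion is measured on a nonlinear function, which has many possible approximate representations, and the converse must exclude all of them.

For distributed estimation, [6], [7] give general lower bounds, and [8], [9] give minimax rates for nonparametric regression. These bounds hold up to constant or logarithmic factors. We use the Fisher information approach of Barnes, Han and Özgür [7]. Their tail-based bound requires sub-exponential scores, which the scores of our model are not, uniformly in $d$. Learning from particular quantizations of the covariates is analyzed for linear regression in [10], [11]. The separation of polynomial degrees in centralized kernel regression is due to Ghorbani et al. [12]. To our knowledge, neither the exact tradeoff (1) nor the threshold $d^{k-1}$ was known.

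The ingredients of our protocols are familiar: spherical codes [13], censoring of small residuals [14], and correction of a pilot estimate [15]. The main new step is the converse, Theorem 1. It applies to arbitrary summaries of a local dataset, including the inducing points of sparse GPs [16].

Section 2 collects background, and Section 3 defines the two problems. Section 4 solves the compression problem. Section 5 uses the solution to determine the learning risk.

## 2 Gaussian Processes

Inputs are independent and uniform on the unit sphere of $\mathbb R^d$. All limits are taken as $d\to\infty$, and $C$ denotes constants independent of $d$. Logarithms are natural, so a transmitted bit counts as $\log2$ nats. Put

$$r(\rho)=-\tfrac12\log(1-\rho).$$

Let $Y_\ell(x)\in\mathbb R^{B_\ell}$ list an orthonormal basis of the spherical harmonics of degree $\ell$, and let $P_\ell$ be the projection onto their span. The dimension $B_\ell\sim d^\ell/\ell!$ is nondecreasing in $\ell$. Moreover,

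$$Y_\ell(x)^TY_\ell(x')=B_\ell Q_\ell(\langle x,x'\rangle),$$

where $Q_\ell$ is the Gegenbauer polynomial, normalized so that $|Q_\ell|\le Q_\ell(1)=1$. We use four standard facts [17], [18].

**(F1)** For uniform $u$,
$$\mathbb E\,Q_\ell(\langle x,u\rangle)Q_j(\langle u,x'\rangle)=1_{\{\ell=j\}}Q_\ell(\langle x,x'\rangle)/B_\ell.$$
If instead the law of $u$ is invariant under the rotations fixing $x$, then $\mathbb EY_\ell(u)=\mathbb E[Q_\ell(\langle u,x\rangle)]\,Y_\ell(x)$.

**(F2)** Laplace's formula states that $Q_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^\ell$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence
$$|Q_\ell(t)-t^\ell|\le C_\ell/d,\qquad |Q_\ell(t)|\le C_j(|t|^j+d^{-j/2})\quad\text{for all }\ell\ge j.$$

**(F3)** Let $t$ be the inner product of two independent inputs. Its even moments are at most those of $\mathcal N(0,1/d)$, and $\mathbb P(t\ge\sqrt\rho)=e^{-dr(\rho)+o(d)}$ for fixed $\rho\in(0,1)$.

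**(F4)** Polynomials $p$ of degree at most $k$ satisfy $\|p\|_{L^4}\le C_k\|p\|_{L^2}$.

We consider kernels $\kappa(\langle x,x'\rangle)$ with

$$
\kappa=\sum_{\ell\ge0}b_\ell Q_\ell,\qquad b_\ell\ge0,\qquad \sum_\ell|b_\ell-a_\ell|\to0, \tag{2}
$$

where $(a_\ell)$ is a fixed summable sequence. Every fixed power series $\sum a_\ell t^\ell$ with nonnegative summable coefficients qualifies. Indeed, $t^j$ is a convex combination of $Q_0,\dots,Q_j$, and by (F2) the weight of $Q_j$ tends to one. This covers polynomial kernels and the squared exponential kernel $e^{-\|x-x'\|^2/l^2}$ with any fixed length scale $l$.

The centered GP with kernel (2) is

$$f=\sum_\ell\theta_\ell^TY_\ell,\qquad \theta_\ell\sim\mathcal N\big(0,(b_\ell/B_\ell)I\big)\ \text{independently}.$$

Observations are $y_i=f(x_i)+\sigma z_i$, with independent standard normal $z_i$ and fixed $\sigma>0$. The feature map of the kernel is $\phi=(\phi_\ell)_\ell$, where $\phi_\ell=\sqrt{b_\ell/B_\ell}\,Y_\ell$. Subscripts such as $f_{\le k}$ indicate restriction to a range of degrees.

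## 3 Problem Definition

Fix an integer $k\ge2$. In the first problem, one machine holds inputs $x_1,\dots,x_n$, the rows of a matrix $X$, and weights $w_1,\dots,w_n$. The weights are independent of $X$ and are i.i.d. copies of a fixed symmetric variable $w$ with finite variance. The machine must describe

$$F=\sum_{i=1}^nw_i\phi(x_i).$$

This vector represents the function $\sum_iw_i\kappa(\langle x_i,\cdot\rangle)$, and $\|F\|$ is its reproducing kernel norm. Evaluating the function at another machine's inputs multiplies the cross Gram matrix by the weights.

**Definition 1.** A pair $(R,D)$ is *achievable* for $F$ if there are prefix-free encoders and decoders, possibly with shared randomness, whose expected message length is at most $(R+o(1))nd$ and whose reconstructions satisfy $\mathbb E\|F-\hat F\|^2\le(D+o(1))n$.

Let $A(\rho)=\sum_{\ell\ge k}a_\ell\rho^\ell$, and define

$$
\Gamma(R)=\sup\big\{\mathbb E[w^2A(\rho)]:\mathbb E\,r(\rho)\le R\big\},\qquad
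J_\lambda(w)=\max_{0\le\rho<1}\big\{w^2A(\rho)-\lambda r(\rho)\big\}.
$$

The supremum is over random $\rho\in[0,1)$ jointly distributed with $w$. The function $\Gamma$ is bounded and nondecreasing. It is concave by time sharing, and continuous at zero by dominated convergence. Since $\sup_R\{\Gamma(R)-\lambda R\}=\mathbb EJ_\lambda(w)$, concave duality gives

$$
\Gamma(R)=\inf_{\lambda>0}\{\lambda R+\mathbb EJ_\lambda(w)\}. \tag{3}
$$

For $A(\rho)=\rho^k$ and standard normal $w$, this is $\Gamma_k$ of (1); see Section 4.3.

In the second problem, each of $m$ machines holds $n$ samples $(x_i,y_i)$, and $N=mn$. The machines broadcast bits for any number of rounds. They may use private randomness and public randomness $\Omega$. The transcript so far and $\Omega$ determine who speaks next and when the protocol stops. The complete transcript $\Pi$ must have expected length at most $RNd$, and the estimate $\hat f$ is a function of $(\Pi,\Omega)$. Thus all communication takes place during training. Define

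$$
L^*(R)=\inf\ \mathbb E\|\hat f-f_{\le k}\|_{L^2}^2,
$$

where the infimum is over protocols and estimators.

For a polynomial kernel of degree $k$, this is the whole prediction error. For other kernels, the Gaussian posterior mean formula gives $\mathbb E\|\mathbb E[\theta_\ell\mid\text{all data}]\|^2\le b_\ell^2N/(\sigma^2B_\ell)$. Therefore

$$
\inf\ \mathbb E\|\hat f-f\|_{L^2}^2=L^*(R)+\sum_{\ell>k}b_\ell-O(N/d^{k+1}). \tag{4}
$$

In particular, the higher degrees cannot be learned when $N=o(d^{k+1})$, even centrally.

## 4 Transmission Schemes

We first bound what any message can reveal about $F_{\ge k}$. We then attain the bound by coding each sample separately, and describe the optimal allocation of bits.

### 4.1 A Lower Bound for Compression

**Theorem 1.** *Let $n=o(d^{k-1})$ and fix $\lambda>0$. Uniformly over all random variables $U$ jointly distributed with the inputs and weights,*

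$$
\mathbb E\big\|\mathbb E[F_{\ge k}\mid U]\big\|^2\le n\,\mathbb EJ_\lambda(w)+\frac\lambda d\,I(X;U)+o(n). \tag{5}
$$

The proof compares $X$ with a second copy drawn from its posterior law. Small inner products between the two copies cancel. Large ones are sparse, and their information cost can be bounded sample by sample.

We begin by refining the message until a little further information no longer moves the posterior means. This is a variant of the pinning and measure decomposition lemmas of [19], [20].

**Lemma 1.** *Let $I(X;U_0)<\infty$ and $\varepsilon>0$. There is a variable $V$ that determines $U_0$ and satisfies $I(X;V)\le I(X;U_0)+\varepsilon nd+1$, such that for every further variable $W$,*

$$
\sum_i\mathbb E\big\|\mathbb E[x_i\mid V,W]-\mathbb E[x_i\mid V]\big\|^2\le\frac{I(X;W\mid V)+1}{\varepsilon d}. \tag{6}
$$

*Proof.* Consider all $V$ that determine $U_0$, on extensions of the probability space. Choose one for which

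$$\Psi(V)=\varepsilon d\sum_i\mathbb E\|\mathbb E[x_i\mid V]\|^2-I(X;V)$$

is within $1$ of its supremum. The first term lies in $[0,\varepsilon nd]$, so $\Psi(V)\ge\Psi(U_0)-1$ gives the first claim. The inequality $\Psi(V,W)\le\Psi(V)+1$ gives (6). ∎

*Proof of Theorem 1.* We may assume that $I(X;U)$ is finite.

**Step 0: reductions.** The terms of $F_{\ge k}$ are orthogonal in mean square. The following operations therefore change it by an arbitrarily small multiple of $n$ in mean square:

- rounding the weights symmetrically toward zero, to a finite set;
- deleting all degrees above a large constant $L$;
- replacing $b_\ell$ by $a_\ell$.

Conditional expectation is a contraction and $\mathbb E\|F_{\ge k}\|^2=O(n)$. Hence the left side of (5) also changes by an arbitrarily small multiple of $n$, while $J_\lambda$ does not increase. We may thus assume that $w$ takes finitely many values, that $|w|\le M$, and that the kernel is $K=\sum_{\ell=k}^La_\ell Q_\ell$. In particular $F=F_{\ge k}$, and $A$ is a polynomial.

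Fix $\varepsilon>0$. If $k\ge3$, let $\delta\in(0,1)$ be the constant chosen in Step 1, and put $p=\lceil3/\delta^2\rceil$. If $k=2$, put $\delta=0$ and $p=n$. Write $X_S$ for the rows indexed by $S$. For a suitable $\eta\to0$, the event

$$\mathcal E=\{X_SX_S^T\preceq(1+\eta)I\ \text{ whenever }|S|\le p+1\}$$

has probability tending to one. For $k\ge3$ this follows from (F3) and a union bound over pairs of inputs. For $k=2$ it is the fact that $\|XX^T-I\|_{\rm op}\to0$ in probability when $n=o(d)$ [21].

Apply Lemma 1 to $U_0=(U,w_1,\dots,w_n,1_{\mathcal E})$. Then

$$
I(X;V)\le I(X;U)+\varepsilon nd+O(n). \tag{7}
$$

Let $X'$ be a conditionally independent copy of $X$ given $V$. Since $V$ determines $1_{\mathcal E}$, the inequalities defining $\mathcal E$ hold for $X'$ whenever they hold for $X$. Put $t_{ij}=\langle x_i,x'_j\rangle$.

The weights are centered and independent of $X$, so $\mathbb E[\|F\|^21_{\mathcal E^c}]=o(n)$. Consequently,

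$$
\mathbb E\|\mathbb E[F\mid U]\|^2\le\mathbb E\|\mathbb E[F\mid V]\|^2\le\mathbb E\Big[1_{\mathcal E}\sum_{i,j}w_iw_jK(t_{ij})\Big]+o(n). \tag{8}
$$

Split $K=K^<+K^\ge$, where $K^<(t)=K(t)1_{\{|t|<\delta\}}$.

**Step 1: small inner products.** This step is needed only for $k\ge3$. For a fixed unit vector $x$, set

$$\zeta(x)=\sum_jw_jK^<(\langle x,x'_j\rangle),\qquad \beta=M/\varepsilon.$$

By (F2), we can choose $\delta$ so that $\beta dM|K^<(t)|\le dt^2/4+1$ for all large $d$. Using $\cosh u\le1+u^2e^{|u|}$ and (F3), we obtain

$$
\mathbb E\cosh\big(\beta dMK^<(t)\big)\le1+Cd^2\,\mathbb E\big[(t^{2k}+d^{-k})e^{dt^2/4}\big]\le1+Cd^{2-k}.
$$

The pairs $(x'_j,w_j)$ have the same joint law as the pairs $(x_j,w_j)$. By symmetry of the weights,

$$\log\mathbb Ee^{\beta d|\zeta(x)|}\le\log2+Cnd^{2-k}=o(d).$$

Apply the Donsker–Varadhan inequality to the joint law of $x_i$ and $(X',w_1,\dots,w_n)$, relative to the product of their marginals, as in [22]. These variables are independent given $V$, so

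$$\beta d\,\mathbb E|\zeta(x_i)|\le I(x_i;V)+o(d).$$

Independence of the inputs gives $\sum_iI(x_i;V)\le I(X;V)$. The contribution of $K^<$ to (8) is therefore at most

$$
M\sum_i\mathbb E|\zeta(x_i)|\le\frac\varepsilon dI(X;V)+o(n). \tag{9}
$$

**Step 2: large inner products.** Let $\mathcal P=\{(i,j):|t_{ij}|\ge\delta\}$. On $\mathcal E$, each row and each column of $\mathcal P$ has at most $p$ entries. This is trivial for $k=2$. For $k\ge3$, having $p$ entries would force $p\delta^2\le1+\eta$, which is false. Put

$$T_i^2=\sum_{j:(i,j)\in\mathcal P}t_{ij}^2.$$

All powers in $A$ are at least two, so on $\mathcal E$, (F2) gives

$$\sum_j|K^\ge(t_{ij})|\le A(T_i)+Cp/d=A(T_i)+o(1).$$

Use $|w_iw_j|\le(w_i^2+w_j^2)/2$ and the exchangeability of $X$ and $X'$ given $V$. The contribution of $K^\ge$ to (8) is at most

$$
\mathbb E\Big[1_{\mathcal E}\sum_iw_i^2A(T_i)\Big]+o(n). \tag{10}
$$

Let $v_i=\mathbb E[x_i\mid V]$ and $G_{ij}=\langle v_i,v_j\rangle$. We claim that

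$$
\mathbb E\Big[1_{\mathcal E}\sum_{(i,j)\in\mathcal P}(t_{ij}-G_{ij})^2\Big]=o(n). \tag{11}
$$

To prove this, let $\Xi$ be either $X'$ or $\mathbb E[X\mid V]$, and define

$$\mu_i(\Xi)=\max_{|S|=\min(p,n)}\|\Xi_S(x_i-v_i)\|.$$

On $\mathcal E$ we have $\|\Xi_S\|_{\rm op}\le2$, by Jensen's inequality in the second case. Thus $\mu_i(\Xi)\le4$.

Take a $1/2$-net of the unit sphere of $\mathbb R^{|S|}$ with at most $5^p$ points $c$. Then

$$\mu_i(\Xi)\le2\max_{S,c}\langle\Xi_S^Tc,\,x_i-v_i\rangle.$$

The number of pairs $(S,c)$ is at most $(5n)^p$ for $k\ge3$, and at most $5^n$ for $k=2$. In both cases it is $e^{o(d)}$. Let $W$ consist of $X'$ and a maximizing pair for every $i$. Since $I(X;X'\mid V)=0$, we have $I(X;W\mid V)=o(nd)$. Conditioning on $(V,W)$, and then using (6) and Cauchy–Schwarz, gives

$$
\sum_i\mathbb E[1_{\mathcal E}\,\mu_i(\Xi)]\le4\sum_i\mathbb E\|\mathbb E[x_i\mid V,W]-v_i\|=o(n).
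$$

By boundedness, the same holds with $\mu_i(\Xi)^2$. Now write

$$t_{ij}-G_{ij}=\langle x_i-v_i,x'_j\rangle+\langle v_i,x'_j-v_j\rangle.$$

Sum the squares of the first term over $\mathcal P$ by rows, which gives at most $\sum_i\mu_i(X')^2$. Sum the squares of the second term by columns. After exchanging $X$ and $X'$, this gives at most $\sum_j\mu_j(\mathbb E[X\mid V])^2$. This proves (11).

Let $S_i$ consist of $i$ and the indices of the $\min(p,n)$ largest values $|G_{ij}|$. This set is determined by $V$. Put $\gamma_i^2=\sum_{j\in S_i}G_{ij}^2$. The triangle inequality and (11) give

$$\sum_i\mathbb E[1_{\mathcal E}(T_i-\gamma_i)_+]=o(n).$$

On $\mathcal E$, the principal submatrix $G_{S_i}$ satisfies

$$0\preceq G_{S_i}\preceq\mathbb E[X_{S_i}X_{S_i}^T\mid V]\preceq(1+\eta)I.$$

Set $H_i=G_{S_i}/(1+\eta)$. Let $\nu_i$ be its spectral measure at coordinate $i$, that is, the probability measure on $[0,1]$ with $\int h\,d\nu_i=h(H_i)_{ii}$ for all functions $h$. Off $\mathcal E$, let $\nu_i$ be the point mass at zero.

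On $\mathcal E$ we have $\gamma_i^2=(1+\eta)^2\int\rho^2d\nu_i$. The function $u\mapsto A(\sqrt u)$ is convex, so $A(\gamma_i)\le\int A\,d\nu_i+o(1)$. Since $A$ is increasing and Lipschitz on $[0,2]$, expression (10) is at most

$$
\sum_i\mathbb E\int w_i^2A(\rho)\,d\nu_i(\rho)+o(n). \tag{12}
$$

**Step 3: the information cost of the measures $\nu_i$.** For $s>0$, introduce auxiliary observations $O_j=\sqrt{sd}\,x_j+\xi_j$, with fresh independent $\xi_j\sim\mathcal N(0,I_d)$. Given $V$, estimate $x_i$ by

$$v_i+d^{-1/2}\sum_{j\in S_i}c_j\big(O_j-\sqrt{sd}\,v_j\big).$$

On $\mathcal E$ we have $\mathbb E[X_{S_i}X_{S_i}^T\mid V]-G_{S_i}\preceq(1+\eta)(I-H_i)$. With $\mathbf e_i$ the coordinate vector of $i$, the conditional squared error is therefore at most

$$(1+\eta)\Big[(\mathbf e_i-\sqrt s\,c)^T(I-H_i)(\mathbf e_i-\sqrt s\,c)+\|c\|^2\Big].$$

Its minimum over $c$ is

$$(1+\eta)\int\frac{1-\rho}{1+s(1-\rho)}\,d\nu_i(\rho).$$

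This bound also holds off $\mathcal E$, using $O_i$ alone.

By the I-MMSE identity [23], the derivative of $I(X;O\mid V)$ in $s$ is $d/2$ times the minimum mean squared error of $X$ given $(O,V)$. Integration yields

$$
I(X;O\mid V)\le(1+\eta)\frac d2\sum_i\mathbb E\int\log\big(1+s(1-\rho)\big)\,d\nu_i(\rho).
$$

Next, $\langle x_i,O_i/\|O_i\|\rangle\to\sqrt{s/(1+s)}$ in probability. For $0<\rho<s/(1+s)$, the event that this quantity exceeds $\sqrt\rho$ has probability tending to one. Under the product of the marginals, it has probability $e^{-dr(\rho)+o(d)}$ by (F3). Data processing therefore gives

$$I(X;O)\ge\frac{nd}2\log(1+s)-o(nd).$$

Since $V-X-O$ is a Markov chain, $I(X;V)\ge I(O;V)=I(X;O)-I(X;O\mid V)$. Hence

$$
\frac1dI(X;V)\ge\sum_i\mathbb E\int r\Big(\frac{s\rho}{1+s}\Big)d\nu_i(\rho)-o(n). \tag{13}
$$

**Step 4: conclusion.** By the definition of $J_\lambda$,

$$w_i^2A(\rho)\le J_\lambda(w_i)+\lambda r\Big(\frac{s\rho}{1+s}\Big)+\frac{M^2A'(1)}s.$$

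Combining (8), (9), (12) and (13), we find

$$
\mathbb E\|\mathbb E[F\mid U]\|^2\le n\,\mathbb EJ_\lambda(w)+\frac{\lambda+\varepsilon}dI(X;V)+\frac{M^2A'(1)}s\,n+o(n).
$$

Replace $\lambda$ by $\lambda-\varepsilon$ and insert (7). Then let $s\to\infty$ and $\varepsilon\to0$, after $d\to\infty$. The function $\lambda\mapsto\mathbb EJ_\lambda(w)$ is finite and convex, hence continuous. None of the error terms depends on $U$, and (5) follows. ∎

### 4.2 Per-Sample Compression Scheme

An input $x$ is sent at *quality* $\rho\in(0,1)$ by a spherical code [13].

- **Codebook.** Shared randomness provides an infinite list of independent uniform unit vectors. Each input has its own list.
- **Encoding.** Send the index of the first codeword $u$ with $\langle u,x\rangle\ge\sqrt\rho$, using Elias's delta code for the integers.
- **Decoding.** Look up $u$.

By (F3), the expected length is $dr(\rho)+o(d)$, and $\langle u,x\rangle\to\sqrt\rho$ in probability. By (F1) and (F2),

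$$
\mathbb E[Y_\ell(u)\mid x]=q_\ell(\rho)Y_\ell(x),\qquad q_\ell(\rho):=\mathbb EQ_\ell(\langle u,x\rangle)\to\rho^{\ell/2}. \tag{14}
$$

Quality zero means that nothing is sent, and we set $q_\ell(0)=0$.

We also use *coefficient rounding*. Suppose $v\in\mathbb R^B$ satisfies $\mathbb E\|v\|^2\le M_0$. Round its coordinates independently and without bias to multiples of $\sqrt{\varepsilon M_0/B}$, and send the resulting integers in signed unary. The mean squared error is at most $\varepsilon M_0$. The expected length is at most $B(\varepsilon^{-1/2}+3)$ bits.

**Theorem 2.** *If $n=o(d^{k-1})$, then $(R,D)$ is achievable for $F_{\ge k}$ if and only if*

$$
D\ge A(1)\,\mathbb Ew^2-\Gamma(R). \tag{15}
$$

*If also $n/d^{k-2}\to\infty$, the same statement holds for the whole expansion $F$.*

*Proof.* Let $U$ consist of the message and the shared randomness. Then $I(X;U)$ is at most the expected message length. The best decoder has error $\mathbb E\|F_{\ge k}\|^2-\mathbb E\|\mathbb E[F_{\ge k}\mid U]\|^2$. Theorem 1 and (3) give (15).

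Conversely, take a nearly optimal joint law of $(w,\rho)$ and round $\rho$ down to a finite set. Let $\psi(w)$ be a finite-valued approximation of $w$ in $L^2$. For each $i$, draw $\rho_i$ given $w_i$. Send $\psi(w_i)$, $\rho_i$, and a codeword $u_i$ of quality $\rho_i$. Reconstruct degree $\ell$ as

$$\sum_i\psi(w_i)\,q_\ell(\rho_i)\,\phi_\ell(u_i).$$

The errors of the terms are independent and centered. By (14), the error per term is

$$
\sum_{\ell\ge k}b_\ell\,\mathbb E\big[w^2-(2w\psi-\psi^2)q_\ell(\rho)^2\big]\ \to\ A(1)\mathbb Ew^2-\mathbb E\big[(2w\psi-\psi^2)A(\rho)\big].
$$

This can be made arbitrarily close to the right side of (15).

If $n/d^{k-2}\to\infty$, then $F_{<k}$ has $O(d^{k-1})=o(nd)$ coordinates and mean squared norm $O(n)$. Coefficient rounding sends it with vanishing rate and distortion. ∎

The theorem applies to an actual local GP, although the coefficients of its posterior mean depend on the inputs.

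**Corollary 1.** *Let $d^{k-2}\ll n\ll d^{k-1}$. In the reproducing kernel norm, the achievable pairs for the posterior mean based on $n$ samples are given by (15) with $w\sim\mathcal N(0,\varsigma^{-2})$, where $\varsigma^2=\sigma^2+\sum_{\ell\ge k-1}a_\ell$.*

*Proof.* Let $\Sigma=\operatorname{Cov}(y\mid X)$. The vector $\xi=\Sigma^{-1/2}y$ is standard normal and independent of $X$, and the posterior mean has coefficients $\Sigma^{-1/2}\xi$.

Degrees at most $k-2$ contribute rank $o(n)$ to $\Sigma$. By (F1), the rest of $\Sigma$ differs from $\varsigma^2I$ by $o(n)$ in expected squared Frobenius norm. So all but $o(n)$ eigenvalues of $\Sigma$ are $\varsigma^2+o(1)$, in probability. Since $\Sigma\succeq\sigma^2I$, the matrix $T=(\Sigma^{-1/2}-\varsigma^{-1}I)^2$ satisfies $\mathbb E\|T\|_F^2=o(n)$.

The Gram matrix $G$ of the vectors $\phi_{\ge k}(x_i)$ has $\mathbb E\|G\|_F^2=O(n)$. Replacing the coefficients by $\xi/\varsigma$ thus changes the part of degree at least $k$ by $\mathbb E\operatorname{tr}(GT)=o(n)$ in mean square. Theorem 2 applies to that part. The lower degrees have mean squared norm at most $n$ and are sent by coefficient rounding. ∎

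### 4.3 Bit Allocation

Take $A(\rho)=\rho^k$ and $w=z\sim\mathcal N(0,1)$. As a function of the rate $u=r(\rho)$, the gain $(1-e^{-2u})^k$ is first convex and then concave. Its tangent from the origin touches it at the positive solution $R_k$ of

$$e^{2R_k}=1+2kR_k.$$

Put $\rho_k=1-e^{-2R_k}$ and $s_k=\rho_k^k/R_k$. A maximizer in $J_\lambda(z)$ is

$$
\rho_\lambda(z)=
\begin{cases}
0,& s_kz^2\le\lambda,\\
\text{the root in }(\rho_k,1)\text{ of }2kz^2\rho^{k-1}(1-\rho)=\lambda,& s_kz^2>\lambda.
\end{cases} \tag{16}
$$

As $\lambda$ increases, $\mathbb E\,r(\rho_\lambda(z))$ decreases continuously from infinity to zero. The value of $\lambda$ for which it equals $R$ gives an optimizer of $\Gamma(R)$, and hence of (1).

Thus an input is either discarded or receives at least $R_k$ per coordinate. In bits,

$$R_2\approx0.906,\qquad R_3\approx1.373,\qquad R_4\approx1.686.$$

The first number is also the critical rate in [2], where the same scalar function arises.

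## 5 Distributed Learning of GPs

In this section we assume that $a_k>0$, and that either $N=o(d^{k+1})$ or $\kappa$ is a polynomial of degree $k$. Define the effective noise variance

$$\tau^2=\sigma^2+\sum_{\ell>k}b_\ell.$$

It converges by (2), and we use the same symbol for its limit.

**Theorem 3.** *Suppose $N/B_k\to\infty$, and fix $R>0$. The full GP estimates $f_{\le k}$ with risk $(1+o(1))\tau^2B_k/N$. The optimal distributed risk is*

$$
L^*(R)=(1+o(1))\,\frac{\tau^2B_k}{N}\times
\begin{cases}
1/\Gamma_k(R),& n/d^{k-1}\to0,\\
1,& n/d^{k-1}\to\infty.
\end{cases}
$$

*Two rounds of communication attain it in both cases.*

By (4), this is also the optimal prediction error in excess of $\sum_{\ell>k}b_\ell$ when $N=o(d^{k+1/2})$.

**Theorem 4.** *Suppose $N/B_k\to\alpha\in(0,\infty)$ and $n=o(d^{k-1})$. For every $R>0$,*

$$
\Big(\frac1{a_k}+\frac{\alpha\Gamma_k(R)}{\tau^2}\Big)^{-1}-o(1)\ \le\ L^*(R)\ \le\ \Big(\frac1{a_k}+\frac{\alpha\Gamma_k(R)}{\tau^2+a_k}\Big)^{-1}+o(1).
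$$

In the regime of Theorem 4, a protocol that spends $o(d)$ bits per sample therefore learns a vanishing fraction of the degree-$k$ component, however many rounds it uses.

### 5.1 Lower Bound for Interactive Protocols

We prove the lower bounds of both theorems together. Let $X$ now contain all $N$ inputs, and let $X_j$ contain those of machine $j$. Write $\theta=\theta_k$, and let $\Phi$ have rows $Y_k(x_i)^T$. Put

$$e_i=f_{>k}(x_i)+\sigma z_i,\qquad\Sigma=\operatorname{Cov}(e\mid X)\succeq\sigma^2I.$$

The matrix $\Sigma-\tau^2I$ has zero diagonal and off-diagonal entries $\kappa_{>k}(\langle x_i,x_j\rangle)$. We have

$$
\mathbb E\operatorname{tr}\big[\Phi\Phi^T(\Sigma-\tau^2I)^2\big]=B_kN(N-1)\sum_{\ell>k}\frac{b_\ell^2}{B_\ell}=o(B_kN). \tag{17}
$$

Indeed, a term of the trace with three distinct indices has mean zero by (F1), since $Q_k$ is orthogonal to all higher degrees. The remaining terms give the displayed expression. The same identity holds within each machine, with $n$ in place of $N$.

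We use the van Trees argument [24] in a direct Gaussian form. Set

$$S^*=\Phi^T\Sigma^{-1}e-(B_k/b_k)\theta.$$

Given $X$, this vector is jointly Gaussian with $y$, and $\operatorname{Cov}(S^*,y\mid X)=\Phi^T-\Phi^T=0$. Hence $\mathbb E[S^*\mid X,y]=0$. Every estimator $\hat\theta$ of finite risk therefore satisfies $\mathbb E\langle\hat\theta-\theta,S^*\rangle=B_k$. For a protocol, $\hat\theta-\theta$ is a function of $U=(\Pi,\Omega,f)$. Cauchy–Schwarz gives

$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{B_k^2}{\mathbb E\|\mathbb E[S^*\mid U]\|^2}. \tag{18}
$$

Let $\Phi_j$, $e^{(j)}$ and $\Sigma_j$ be the blocks belonging to machine $j$, and put $S_j=\tau^{-2}\Phi_j^Te^{(j)}$. Since

$$(\Sigma^{-1}-\tau^{-2}I)^2\,\Sigma\preceq\frac{(\Sigma-\tau^2I)^2}{\tau^4\sigma^2},$$

equation (17) shows that $\Phi^T\Sigma^{-1}e$ differs from $\sum_jS_j$ by $o(B_kN)$ in mean square.

Given $f$, the vectors $S_j$ are independent. They are also centered, because $f_{>k}$ is orthogonal to $Y_k$. Given $(f,\Omega)$, the probability of any transcript factors over the local datasets. These datasets therefore remain independent given $U$. For $j\ne l$,

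$$\mathbb E\big\langle\mathbb E[S_j\mid U],\mathbb E[S_l\mid U]\big\rangle=\mathbb E\langle S_j,S_l\rangle=0.$$

The cross terms with $\theta$ vanish as well. Since $B_k=O(N)$, we obtain

$$
\mathbb E\|\mathbb E[S^*\mid U]\|^2=\frac{B_k^2}{b_k}+\sum_j\mathbb E\|\mathbb E[S_j\mid U]\|^2+o(B_kN). \tag{19}
$$

The vector $w^{(j)}=\Sigma_j^{-1/2}e^{(j)}$ is standard normal and independent of $X_j$. We have $(\Sigma_j^{1/2}-\tau I)^2\preceq\tau^{-2}(\Sigma_j-\tau^2I)^2$, so the local form of (17) gives

$$\mathbb E\|S_j-\tau^{-1}\Phi_j^Tw^{(j)}\|^2=o(B_kn).$$

Now $B_k^{-1/2}\Phi_j^Tw^{(j)}$ is an expansion for the kernel $Q_k$. Theorem 1 yields

$$
\mathbb E\|\mathbb E[S_j\mid U]\|^2\le\frac{B_k}{\tau^2}\Big(n\,\mathbb EJ_\lambda(z)+\frac\lambda dI(X_j;U)+o(n)\Big),
$$

uniformly in $j$ and in the protocol. The $X_j$ are independent of each other and of $(f,\Omega)$. Hence

$$\sum_jI(X_j;U)\le I(X;U)=I(X;\Pi\mid f,\Omega)\le H(\Pi\mid\Omega)\le RNd.$$

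Insert these bounds into (19) and (18), and optimize $\lambda$ using (3). The result is

$$
L^*(R)\ge\Big(\frac1{b_k}+\frac N{B_k}\cdot\frac{\Gamma_k(R)+o(1)}{\tau^2}\Big)^{-1}. \tag{20}
$$

For an estimator that sees all the data, use $\mathbb E\|S^*\|^2=B_k^2/b_k+(1+o(1))B_kN/\tau^2$ as the denominator in (18). This gives (20) with $1$ in place of $\Gamma_k(R)$. All the lower bounds follow. ∎

### 5.2 A Two-Round Protocol

The protocol selects samples by their residuals, which is a nonlinear operation. The next lemma controls the resulting bias.

**Lemma 2.** *Let $g=f_{\ge j}$ with $j\ge1$, and let $h$ be smooth and bounded, with bounded derivatives. Define*

$$\tilde h(x)=h(g(x))-\mathbb Eh(g(x))-g(x)\,\mathbb Eh'(g(x)).$$

*For each fixed $\ell$, we have $\mathbb E\|P_\ell\tilde h\|^2\le Cd^{\ell/2-j}$.*

*Proof.* Consider a centered Gaussian pair $(g_1,g_2)$ with the variance of $g(x)$ and covariance $c$. Gaussian integration by parts shows that the first two derivatives of $\mathbb Eh(g_1)h(g_2)$ in $c$ are $\mathbb Eh'(g_1)h'(g_2)$ and $\mathbb Eh''(g_1)h''(g_2)$.

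The covariance of $\tilde h(x)$ and $\tilde h(x')$ is the remainder of the first-order Taylor expansion at zero, evaluated at $c=\kappa_{\ge j}(t)$ with $t=\langle x,x'\rangle$. Its absolute value is thus at most $C\kappa_{\ge j}(t)^2$. By Cauchy–Schwarz and (F1)–(F3),

$$\mathbb E\|P_\ell\tilde h\|^2\le CB_\ell\,\mathbb E\big[\kappa_{\ge j}(t)^2|Q_\ell(t)|\big]\le CB_\ell^{1/2}d^{-j}.\qquad\blacksquare$$

Fix a small $\varepsilon>0$. Fix an even function $\rho:\mathbb R\to[0,1)$ and an odd function $\psi:\mathbb R\to\mathbb R$. Both are step functions with finitely many steps, and $\psi=0$ wherever $\rho=0$. Terms with $\rho=0$ are read as zero below.

**First round.** For $N_1=\lceil\varepsilon N\rceil$ designated samples, broadcast a codeword $u_i$ of quality $1/2$ and an unbiased integer rounding $\tilde y_i$ of $y_i$. Every machine computes the pilot $\tilde f=\sum_{\ell\le k}\tilde\theta_\ell^TY_\ell$, where

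$$\tilde\theta_\ell=\frac1{N_1}\sum_i\frac{\tilde y_i\,Y_\ell(u_i)}{q_\ell(1/2)}.$$

**Second round.** For each of the other $N_2=N-N_1$ samples, compute the residual $\tilde e_i=y_i-\tilde f(x_i)$. Broadcast $\psi(\tilde e_i)$, $\rho(\tilde e_i)$, and a codeword $u_i$ of quality $\rho(\tilde e_i)$.

**Estimate.** Let $e\sim\mathcal N(0,\tau^2)$ and $c=\mathbb E[e\psi(e)]/\tau^2$, which will be positive for our choice of $\psi$. Output

$$
\hat f=\tilde f+\frac1c\sum_{\ell\le k}Z_\ell^TY_\ell,\qquad
Z_\ell=\frac1{N_2}\sum_i\frac{\psi(\tilde e_i)\,Y_\ell(u_i)}{q_\ell(\rho(\tilde e_i))}.
$$

*Proof of the upper bounds in Theorem 3.* Let $\Delta=f_{\le k}-\tilde f$. Given $f$, the pilot is unbiased by (14), and its summands are i.i.d. with squared norms at most $CB_k\tilde y_i^2$. Centered i.i.d. vectors satisfy $\mathbb E\|\sum_{i\le N_1}\xi_i\|^4\le3N_1^2\,\mathbb E\|\xi_1\|^4$. Thus, for fixed $\varepsilon$,

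$$
\mathbb E\|\Delta\|^4=O\big((B_k/N)^2\big). \tag{21}
$$

Put $g=f_{>k}$ and $h(t)=\mathbb E\psi(t+\sigma z)$. The function $h$ is odd and satisfies the assumptions of Lemma 2. Gaussian integration by parts gives $c=\mathbb Eh'(g(x))$. Given $f$ and the first round, the mean of $\sum_{\ell\le k}Z_\ell^TY_\ell$ is $P_{\le k}h(g+\Delta)$. Taylor's formula gives

$$
P_{\le k}h(g+\Delta)-c\Delta=P_{\le k}h(g)+P_{\le k}\big[(h'(g)-c)\Delta\big]+P_{\le k}\big[O(\Delta^2)\big]. \tag{22}
$$

Each term on the right has mean squared norm $o(B_k/N)$. For the third term, this follows from (F4) and (21). If $\kappa$ is a polynomial of degree $k$, then $g=0$ and the first two terms vanish. Otherwise $N=o(d^{k+1})$, and we argue as follows.

- Since $\mathbb Eh(g(x))=0$ and $P_{\le k}g=0$, Lemma 2 with $j=k+1$ bounds the first term by $O(d^{-k/2-1})=o(B_k/N)$.
- Since $h''$ is odd, Lemma 2 applied to $h'$ gives $\mathbb E\|P_{\le2k}(h'(g)-c)\|^2=O(1/d)$. Testing against polynomials of degree at most $k$ and using (F4), the second term has norm at most $C\|P_{\le2k}(h'(g)-c)\|\,\|\Delta\|$. The first factor is bounded, so its fourth moment also tends to zero. Cauchy–Schwarz and (21) finish the estimate.

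Each residual $\tilde e_i=g(x_i)+\sigma z_i+\Delta(x_i)$ converges in distribution to $e$. The rate of the protocol is therefore at most

$$\varepsilon\,r(1/2)+\mathbb E\,r(\rho(e))+o(1).$$

The second-round summands are conditionally independent, and $B_\ell=o(B_k)$ for $\ell<k$. Bounding their variances by their second moments and using (22), we get

$$
\mathbb E\|\hat f-f_{\le k}\|^2\le\frac{B_k}{N_2}\left(\frac{\tau^4\,\mathbb E[\psi(e)^2/\rho(e)^k]}{(\mathbb E[e\psi(e)])^2}+o(1)\right). \tag{23}
$$

Let $\psi(e)$ approximate $e\rho(e)^k$. The fraction in parentheses then approaches $\tau^4/\mathbb E[e^2\rho(e)^k]$. Let $\rho(e)$ approximate from below the optimizer $\rho_\lambda(e/\tau)$ of (16), for a rate slightly less than $R$, and take $\varepsilon$ small. By continuity of $\Gamma_k$, we attain the risk $(1+o(1))\tau^2B_k/(N\Gamma_k(R))$.

Without a communication constraint, we can use $u_i=x_i$ and $q_\ell=1$ in the second round. The same analysis gives the risk $(1+o(1))\tau^2B_k/N$. This bounds the risk of the full GP, which is the Bayes estimator.

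Finally, suppose $n/d^{k-1}\to\infty$. In the second round, each machine forms the vector

$$\Big(\sum_i\psi(\tilde e_i)Y_\ell(x_i)\Big)_{\ell\le k}$$

from its own second-round samples and sends it by coefficient rounding. By (21) and (22), its mean squared norm is $O(nB_k+n^2B_k/N)=O(nB_k)$. A rounding error of at most $\varepsilon nB_k$ therefore costs $O(B_k)=o(nd)$ nats. The rounding errors are conditionally independent and centered, so they add only $O(\varepsilon B_k/N)$ to the risk. Letting $\varepsilon\to0$ gives the risk of the full GP at every fixed $R>0$. ∎

*Proof of the upper bound in Theorem 4.* Use a pilot of degrees below $k$ only. Then $\Delta=f_{<k}-\tilde f$ satisfies $\mathbb E\|\Delta\|^2=O(B_{k-1}/N)\to0$. Put $g=f_{\ge k}$. The residuals now have limiting variance $\tau^2+a_k$, and we use this value in place of $\tau^2$ in the second round.

By Lemma 2 with $j=k$ and the Lipschitz property of $h$, the conditional mean of $Z_k/c$ is $\theta_k+o(1)$ in mean square. As in (23), its expected conditional variance can be bounded, for large $d$, by any fixed number

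$$v>\frac{\tau^2+a_k}{\alpha\Gamma_k(R)}.$$

Estimate $\theta_k$ by $a_kZ_k/(c(a_k+v))$, and the lower degrees by $\tilde f$. The risk is at most $(1/a_k+1/v)^{-1}+o(1)$. ∎

Formula (23) gives a quantitative counterpart of the low-rate behavior observed in [1]. With the same rate $R$ for every input, this protocol has efficiency $(1-e^{-2R})^k$, which is of order $R^k$ for small $R$. The optimal efficiency is at least $s_kR$ for $R\le R_k$. For example, take $k=3$ and half a bit per coordinate. Equal allocation has efficiency $1/8$. Sending only the inputs with the largest absolute residuals, about $36\%$ of them, at rate $R_3$ already has efficiency above $1/2$.

## 6 Conclusion

We determined the rate-distortion function of high-dimensional kernel expansions, and from it the exact first-order cost of communication in learning nonlinear GPs from $N\gg d^k$ samples. Below the local sample size $d^{k-1}$, selecting and quantizing actual inputs is optimal among all interactive protocols. Above that size, sending aggregated coefficients is asymptotically free.

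Several cases remain open. Theorem 4 leaves a factor $1+a_k/\tau^2$ in sample size when $N$ is proportional to $d^k$. We have not treated the window in which $n$ is proportional to $d^{k-1}$, or anisotropic inputs. Our spherical encoder also uses exhaustive search, and we have not analyzed efficient replacements.

## References

[1] M. Tavassolipour, S. A. Motahari, and M. T. Manzuri Shalmani, "Learning of Gaussian processes in distributed and communication limited systems," arXiv:1705.02627, 2017.

[2] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[3] W. Gao, Y.-H. Liu, C. Wang, and S. Oh, "Rate distortion for model compression: From theory to practice," arXiv:1810.06401, 2018.

[4] R. Saha, M. Pilanci, and A. J. Goldsmith, "Minimax optimal quantization of linear models: Information-theoretic limits and efficient algorithms," arXiv:2202.11277, 2022.

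[5] B. Isik, T. Weissman, and A. No, "An information-theoretic justification for model pruning," arXiv:2102.08329, 2021.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782, 2014.

[7] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[8] Y. Zhu and J. Lafferty, "Distributed nonparametric regression under communication constraints," arXiv:1803.01302, 2018.

[9] B. Szabó and H. van Zanten, "Adaptive distributed methods under communication constraints," arXiv:1804.00864, 2018.

[10] D. Zhang, J. Su, and D. Zou, "Learning under quantization for high-dimensional linear regression," arXiv:2510.18259, 2025.

[11] D. Hill and M. Slawski, "Linear regression from 1-bit quantized data," arXiv:2603.28989, 2026.

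[12] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, vol. 49, 2021.

[13] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[14] E. J. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[15] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[16] M. K. Titsias, "Variational learning of inducing variables in sparse Gaussian processes," in *AISTATS*, 2009.

[17] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[18] W. Beckner, "Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$," *Proc. Natl. Acad. Sci. USA*, vol. 89, 1992.

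[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[20] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[22] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[23] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[24] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
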